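# Two Scalar Quantizers Are Optimal up to a Constant for Privacy-Constrained Testing Against Independence of Finite Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Gilani, Belhadj Amor, Salehkalaibar and Tan, data are sanitized with mutual information leakage at most $L$, compressed at rate $R$, and then used in a hypothesis test. We ask how much is gained by sanitizing the samples jointly. For testing against independence on finite alphabets with vanishing type-I error, the gain over sample-by-sample mechanisms that may vary with time is at most an absolute constant. Time-sharing two deterministic scalar quantizers attains $1/17$ of the best exponent of any mechanism, and all of it if both budgets are multiplied by $30$. The proof rests on a representation theorem: every finite channel from $X$ to $U$ can be replaced by a random quantizer of $X$ that has entropy at most $30\,I(X;U)$ and is at least as informative about every side information. A binary example shows that neither constant can be below $1.3$, and no constant works for general pairs of hypotheses. For a Gaussian pair with correlation in $(0,1)$, we also show that the Gaussian mechanism is suboptimal among memoryless mechanisms at all positive, finite $R$ and $L$.

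**Index Terms.** Hypothesis testing, Privacy, Testing against independence, Functional representation, Information bottleneck

## I. Introduction

A terminal observes $X^n$ and sends a message of rate $R$ to a receiver that holds $Y^n$. The receiver must decide whether the pairs were drawn from $P_{XY}$ or from $P_XP_Y$. Ahlswede and Csiszár [2] showed that, with vanishing type-I error, the best type-II exponent is $\Gamma(R)$, where

$$\Gamma(t)\triangleq\max\{I(U;Y):\ U-X-Y,\ I(X;U)\le t\}.\tag{1}$$

Gilani et al. [1] placed a privacy mechanism before the encoder. It releases $\hat X^n$ subject to $I(X^n;\hat X^n)\le nL$. For a memoryless mechanism, they showed that the optimal exponent is the maximum of $I(U;Y)$ over chains $U-\hat X-X-Y$ with $I(U;\hat X)\le R$ and $I(X;\hat X)\le L$. Zhou and Cao [3] extended this to noisy links, again for memoryless mechanisms. Other formulations of private testing appear in [4], [5].

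### A. The Cost of Sanitizing One Sample at a Time

A mechanism that sees all of $X^n$ can run the encoder of [2] itself and reach $\Gamma(\min\{R,L\})$. This requires one trusted party to hold all the data. We want to know what is lost when each sample is sanitized separately.

Call a map on $\mathcal X$ a *quantizer*. Let $F$ range over random quantizers independent of $(X,Y)$, and define

$$\Delta(t)\triangleq\max\{I(F(X);Y|F):\ H(F(X)|F)\le t\}.\tag{2}$$

Time-sharing quantizers achieves the exponent $\Delta(\min\{R,L\})$, so it suffices to compare $\Delta$ with $\Gamma$. Here $\Gamma$ is the information bottleneck curve [6], and $\Delta$ is the concave envelope of the deterministic bottleneck curve [7]. Bhatt et al. [8] showed that a quantizer with a bounded number of levels can lose an unbounded factor. For binary $Y$, they also bounded the entropy needed to keep a given fraction of $I(X;Y)$.

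The closest general comparison comes from one-shot channel simulation [9] and the strong functional representation lemma of Li and El Gamal [10]. In Li's sharpened form [11], a channel with mutual information $I$ bits is simulated exactly by a random quantizer of entropy less than $I+\log_2(I+3.4)+1$ bits. This is efficient when $I$ is large. It gives no constant-factor guarantee in the high-privacy regime, where exact simulation can cost order $\sqrt I$ (Remark 1).

### B. Description of the Approach

We give up exact simulation and ask only that the quantizer be as informative as the channel. Exact simulation can be carried out with the level sets of the likelihood ratios, all weighted equally; the resulting entropy integral appears in [10], [12]. We instead give little weight to levels near one. The main step is an inequality showing that these weights still retain all of $I(U;Y)$. Weighted level sets are a familiar device for functional inequalities; see, e.g., [13]. To turn the sets into a quantizer, we use the exponential clocks of [10].

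### C. Main Contributions

- A functional representation for finite alphabets whose entropy bound has no additive term (Theorem 1 in Section III).
- A bound of $17$ in exponent, or $30$ in budget, on the gain of arbitrary mechanisms over time-varying local ones, for finite sources tested against independence with vanishing type-I error (Theorem 2 in Section IV-A).
- A binary example showing that both constants must be at least $1.3$ (Proposition 1 in Section IV-C).
- A family of dependent alternatives for which the gain is unbounded (Proposition 2 in Section IV-D).
- A memoryless mechanism that beats the Gaussian formula of [1] whenever $0<\rho<1$ and $0<R,L<\infty$ (Proposition 3 in Section IV-E).

### D. Notation

From here on, logarithms are natural and rates are in nats. The binary entropy and binary divergence are $h_{\rm b}(\cdot)$ and $d(\cdot\|\cdot)$. Markov chains are written $U-X-Y$. Symbols of probability zero are deleted from all alphabets, and $P(A)$ abbreviates $P_X(A)$. Statement numbers in [1] refer to its June 2018 arXiv version.

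### E. Organization

Section II fixes the model. Section III gives the representation theorem, and Section IV gives the testing results and examples. Section V lists what remains open. The longer proofs are in the appendices.

## II. System Model

The pairs $(X_i,Y_i)$ are i.i.d. with law $P_{XY}$ under $\mathcal H=0$ and $Q_{XY}$ under $\mathcal H=1$. We always have $Q_X=P_X$, so the leakage is the same under both hypotheses. The alphabets $\mathcal X$ and $\mathcal Y$ are finite, except in Section IV-E.

The observer applies a mechanism $P_{\hat X^n|X^n}$, whose finite output alphabet $\hat{\mathcal X}$ may be chosen freely. The transmitter maps $\hat X^n$, possibly at random, to $M\in\{0,\dots,\lfloor e^{nR}\rfloor\}$. The receiver decides from $(M,Y^n)$, with type-I and type-II error probabilities $\alpha_n$ and $\beta_n$.

A mechanism is *local* if it has the form $\prod_iP_{\hat X_i|X_i}$. It is *memoryless* if, in addition, all the factors are equal. In [1], both words denote the second class.

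**Definition 1.** An exponent $\theta$ is $(R,L)$-achievable if some sequence of schemes satisfies

$$\alpha_n\to0,\qquad \liminf_n\frac1n\log\frac1{\beta_n}\ge\theta,\qquad \limsup_n\frac1nI(X^n;\hat X^n)\le L.$$

The suprema of achievable exponents over arbitrary, local and memoryless mechanisms are $\theta^*(R,L)$, $\theta^{\rm loc}(R,L)$ and $\theta^{\rm mem}(R,L)$, respectively.

Our converses start from the data processing bound

$$(1-\alpha_n)\log\frac1{\beta_n}\le D(P_{MY^n}\|Q_{MY^n})+\log2.\tag{3}$$

When $Q_{XY}=P_XP_Y$, the divergence equals $I(M;Y^n)$.

## III. Replacing a Channel by a Random Quantizer

### A. Representation Theorem

**Theorem 1.** *For every $P_{XU}$ on finite alphabets there is a random quantizer $F$, whose law depends only on $P_{XU}$, such that*

$$H(F(X)|F)\le30\,I(X;U)\tag{4}$$

*and, for every finite $Y$ with $U-X-Y$,*

$$I(F(X);Y|F)\ge I(U;Y).\tag{5}$$

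*Here $F$ is independent of $(X,Y)$.*

*Proof:* Section III-B builds $F$, and Appendix A verifies (4) and (5). ∎

### B. Construction

A *weighted family* assigns a number $\nu(A)\ge0$ to each nonempty $A\subseteq\mathcal X$. The *load* of $x$ is $\nu_x\triangleq\sum_{A\ni x}\nu(A)$.

*Level Sets:* For each $u$, let

$$\ell_u(x)\triangleq\frac{P_{U|X}(u|x)}{P_U(u)},\qquad V_u\triangleq\mathbb E(\ell_u(X)-1)_+.$$

Put $A_{u,s}=\{\ell_u>s\}$ for $s>1$ and $A_{u,s}=\{\ell_u<s\}$ for $0<s<1$.

*Weights:* Omitting the symbols with $V_u=0$, define

$$w_u(s)\triangleq\frac{|\log s|}{\log(1+|s-1|/V_u)},\qquad \nu(A)\triangleq4\sum_uP_U(u)\int_0^\infty w_u(s)\,\mathbb 1\{A_{u,s}=A\}\,ds.\tag{6}$$

*Rounding:* Suppose that a weighted family has all loads at most one. Draw independent exponential variables $T_A$ of rate $\nu(A)$ and $T_\bot$ of rate one. For each $x$, compare the times $T_A$, $A\ni x$, and $T_\bot/(1-\nu_x)$. A time of rate zero is infinite. Let $F(x)$ be the label, $A$ or $\bot$, of the earliest time.

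*Outliers:* The loads of (6) may exceed one. We therefore first split off a set of symbols on which the channel is unusually informative. We simulate the channel exactly on that set, and apply (6) to the conditional law on its complement.

### C. Discussion

**Remark 1.** No bound of the form (4) holds for exact simulation. Let $X$ be a uniform bit, and let $U$ be its output through a binary symmetric channel with crossover probability $(1-\delta)/2$. Then $I(X;U)\sim\delta^2/2$ as $\delta\to0$. If $U$ can be generated from $(F,F(X))$, then $F$ must separate the two inputs with probability at least $\delta$. Hence $H(F(X)|F)\ge\delta\log2$.

**Remark 2.** Since $F$ does not depend on $P_{Y|X}$, one random quantizer replaces $U$ for all receivers at once, whatever their side information.

## IV. Hypothesis Testing with a Local Privacy Mechanism

### A. Error Exponent for Testing Against Independence

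**Theorem 2.** *Let $\mathcal X,\mathcal Y$ be finite and $Q_{XY}=P_XP_Y$. For every $t>0$,*

$$\Gamma(t)\le\min\{\Delta(30t),\ 17\,\Delta(t)\}.\tag{7}$$

*Consequently, for all $R,L>0$,*

$$\theta^{\rm loc}(R,L)\le\theta^*(R,L)\le\min\{\theta^{\rm loc}(30R,30L),\ 17\,\theta^{\rm loc}(R,L)\}.\tag{8}$$

*This remains true if each local mechanism may use only two deterministic maps $\mathcal X\to\mathcal X$.*

*Proof:* Section IV-B shows that $\theta^{\rm loc}(R,L)\ge\Delta(\min\{R,L\})$. Appendix B proves (7) and derives $\theta^*(R,L)=\Gamma(\min\{R,L\})$ from [2]. ∎

### B. Coding Scheme

Fix $0<t<\min\{R,L\}$ and $\mu>0$. Problem (2) is a linear program over distributions on the partitions of $\mathcal X$, with one constraint besides normalization. Some optimizer therefore uses at most two quantizers $f_1,f_2:\mathcal X\to\mathcal X$, with probabilities $a$ and $1-a$.

*Observer:* It releases $\hat x_i=f_1(x_i)$ for $i\le an$ and $\hat x_i=f_2(x_i)$ for $i>an$.

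*Transmitter:* At most $e^{nR}$ sequences satisfy $P_{\hat X^n}(\hat x^n)\ge e^{-nR}$. It sends the index of $\hat x^n$ among them, and sends $0$ if $\hat x^n$ is not one of them.

*Receiver:* It accepts $\mathcal H=0$ exactly when $M\ne0$ and

$$\sum_{i=1}^n\log\frac{P_{Y_i|\hat X_i}(y_i|\hat x_i)}{P_Y(y_i)}\ge n(\Delta(t)-\mu).$$

The leakage is $H(\hat X^n)\le nt+O(1)$. The law of large numbers gives $\alpha_n\to0$, and a change of measure gives $\beta_n\le e^{-n(\Delta(t)-\mu)}$. Since $\Delta$ is continuous, we may let $\mu\downarrow0$ and $t\uparrow\min\{R,L\}$.

### C. Binary Example

Let $X$ be uniform on $\{\pm1\}$. Under $\mathcal H=0$, let $Y=-X$ with probability $q\in[0,1/2)$ and $Y=X$ otherwise, the flip being independent of $X$. Let $Q_{XY}=P_XP_Y$.

**Proposition 1.** *For $0<t\le\log2$,*

$$\frac{t}{\log2}\,I(X;Y)\le\theta^{\rm loc}(t,t)\le\frac{t}{0.65}\,I(X;Y).\tag{9}$$

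*None of the constants in (4), (7) and (8) can be replaced by a number below $1.3$.*

*Proof:* For the lower bound, time-share the identity and a constant map. The rest is in Appendix C. ∎

The two sides of (9) differ by less than $7\%$, and the upper bound covers randomized mechanisms with any finite output alphabet. For comparison, the symmetric channels in [1, Proposition 1] give an exponent of order $t^2$.

**Remark 3.** Theorem 2 needs the mechanism to vary with time. For this source, Appendix C also gives $\theta^{\rm mem}(t,t)=o(t)$ as $t\to0$.

### D. A Dependent Alternative

Let $X$ be a uniform bit. Suppose that $Y=X$ under $\mathcal H=0$, and $Y=X\oplus N$ under $\mathcal H=1$, where $N\sim{\rm Bern}(q)$ is independent of $X$ and $0<q<1/2$.

**Proposition 2.** *For this pair of hypotheses, $\theta^*(q,q)\ge q$, whereas $\theta^{\rm loc}(R,L)\le2qL$ for all $R,L$. Hence neither upper bound in (8) holds with an absolute constant for general hypotheses.*

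*Proof:* We use a linear hash, as in [14]. The observer releases $k=\lfloor nq/\log2\rfloor$ parity checks of $X^n$, padded with zeros, and the transmitter forwards them. The receiver accepts if $Y^n$ has the same parities, so $\alpha_n=0$. Averaged over uniformly random checks, $\beta_n\le(1-q)^n+2^{-k}\le3e^{-nq}$. Some fixed choice of checks does as well.

Now take a local mechanism, and let $\pi$ be the posterior of $X_i$ given $\hat X_i$. The conditional law of $Y_i$ is $\pi$ under $\mathcal H=0$ and $(1-2q)\pi+2qP_X$ under $\mathcal H=1$. By convexity, the divergence between them is at most $2qD(\pi\|P_X)$. The divergence in (3) is therefore at most $2q\sum_iI(X_i;\hat X_i)=2qI(X^n;\hat X^n)$. The last claim follows by letting $q\to0$. ∎

### E. Gaussian Setup

Let $X,Y$ be standard Gaussian. They are jointly Gaussian with correlation $\rho$ under $\mathcal H=0$ and independent under $\mathcal H=1$. Proposition 2 of [1] gives the optimal memoryless exponent as

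$$\theta_{\rm G}(R,L)\triangleq-\tfrac12\log\bigl(1-\rho^2(1-e^{-2R})(1-e^{-2L})\bigr).\tag{10}$$

Its converse takes $(X,\hat X)$ to be jointly Gaussian. That restriction loses optimality, because it again pays to treat outliers separately.

**Proposition 3.** *If $0<\rho<1$ and $0<R,L<\infty$, then $\theta^{\rm mem}(R,L)>\theta_{\rm G}(R,L)$.*

*Proof:* The mechanism outputs a special symbol when $X$ exceeds a large threshold, and is Gaussian otherwise. Appendix D gives the calculation. ∎

## V. Summary and Discussion

For finite sources tested against independence with vanishing type-I error, memory in the privacy mechanism improves on two scalar quantizers by at most an absolute constant. The gain can be arbitrarily close to $1.3$ or larger, and it is unbounded once dependent alternatives are allowed.

We have not found the best constants in (8). They lie in $[1.3,17]$ for the exponent and in $[1.3,30]$ for the budgets. Proposition 3 also leaves open the optimal memoryless exponent for the Gaussian source.

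## Appendix A: Proof of Theorem 1

Let $\varphi(v)=v\log v-v+1$ and $j(r\|p)=p\,\varphi(r/p)$, with $j(0\|0)=0$. For $U-X-Y$,

$$I(X;U)=\sum_uP_U(u)\,\mathbb E\varphi(\ell_u(X)),\qquad I(U;Y)=\sum_uP_U(u)\,\mathbb E\varphi\bigl(\mathbb E[\ell_u(X)|Y]\bigr).\tag{11}$$

Define the *gain* of a weighted family by

$$\mathsf g(\nu)\triangleq\sum_A\nu(A)P(A)D(P_{Y|X\in A}\|P_Y)=\sum_A\nu(A)\,\mathbb E\,j\bigl(P_{X|Y}(A|Y)\,\|\,P(A)\bigr),$$

and its *costs* by

$$\mathsf c_i(\nu)\triangleq\sum_A\nu(A)P(A)\log\frac{e^i}{P(A)},\qquad i=1,2.$$

We repeatedly use the tangent bound

$$p\log(e/p)\le kp+e^{-k}\qquad(p\ge0,\ k\in\mathbb R).\tag{12}$$

*Rounding Analysis:*

**Lemma 1.** *If all loads are at most one, the rounding of Section III-B satisfies $I(F(X);Y|F)\ge\mathsf g(\nu)$ for every $Y$, and $H(F(X)|F)\le\mathsf c_2(\nu)$. If all loads equal one, then $H(F(X)|F)\le\mathsf c_1(\nu)$.*

*Proof:* The times competing for $x$ have total rate one, so $\Pr[F(x)=A]=\nu(A)\mathbb 1\{x\in A\}$. Thus $\{F(X)=A\}$ has probability $\nu(A)P(A)$, and given this event $Y$ has law $P_{Y|X\in A}$. Since $F$ is independent of $Y$,

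$$I(F(X);Y|F)\ge I(F(X);Y)\ge\mathsf g(\nu).$$

Let $m_A=P(F^{-1}(A))$. For $\nu(A)>0$ we have $\mathbb E[m_A|T_A=\tau]=P(A)e^{-(1-\nu(A))\tau}$. Jensen's inequality, applied conditionally on $T_A$, gives

$$\mathbb E[-m_A\log m_A]\le\int_0^\infty\nu(A)P(A)e^{-\tau}\Bigl(\log\frac1{P(A)}+\tau\Bigr)d\tau=\nu(A)P(A)\log\frac e{P(A)}.$$

The cell $\bot$ contributes $-m_\bot\log m_\bot\le1-m_\bot$, whose mean is $\sum_A\nu(A)P(A)$. This cell is empty if all loads equal one. ∎

The next lemma is a crude form of the strong functional representation lemma [10].

**Lemma 2.** *There is a random quantizer that satisfies (5) for every $Y$ and has $H(F(X)|F)\le6I(X;U)+6/5$.*

*Proof:* Give the set $\{\ell_u>s\}$ weight $P_U(u)\,ds$, for all $u$ and $s>0$. Every load is $\sum_uP_U(u)\ell_u(x)=1$.

Fix $u$ and a pmf $\pi$ on $\mathcal X$, and put $p_s=P(\ell_u>s)$ and $r_s=\pi(\ell_u>s)$. The log-sum inequality gives $\int j(r_s\|p_s)\,ds\ge\varphi(\mathbb E_\pi\ell_u)$. Taking $\pi=P_{X|Y=y}$ and using (11), the gain is at least $I(U;Y)$.

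By (12) with $k=6(\log s)_+$,

$$\int_0^\infty p_s\log\frac e{p_s}\,ds\le6\int_1^\infty p_s\log s\,ds+1+\frac15\le6\,\mathbb E\varphi(\ell_u(X))+\frac65.$$

Average over $u$ and apply Lemma 1. ∎

*Analysis of the Weights:* Fix $u$ with $V_u>0$ and drop it from the notation. Write

$$D=\mathbb E\varphi(\ell(X)),\qquad p_s=P(A_s),\qquad\kappa(s)=\log(1+|s-1|/V),$$

so that $w\kappa=|\log s|$. We have $V<1$ and

$$\int_0^1p_s\,ds=\int_1^\infty p_s\,ds=V,\qquad\int_0^\infty p_s|\log s|\,ds=D.\tag{13}$$

As a function of $\kappa$, the quantity $|\log s|$ equals $\log(1+V(e^\kappa-1))$ for $s>1$ and $-\log(1-V(e^\kappa-1))$ for $s<1$. Both functions are convex, vanish at zero, and have slope $V$ there. Hence

$$w\ge V,\quad\text{and $w$ is nondecreasing in $|s-1|$ on each side of $1$.}\tag{14}$$

**Lemma 3.** *For every pmf $\pi$ on $\mathcal X$,*

$$K\triangleq\int_0^\infty w(s)\,j(\pi(A_s)\|p_s)\,ds\ \ge\ \tfrac14\,\varphi(\mathbb E_\pi\ell).\tag{15}$$

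*Moreover,*

$$\int_0^\infty w(s)e^{-3\kappa(s)}\,ds\le D.\tag{16}$$

*Proof of (15):* Let $v=\mathbb E_\pi\ell$ and $\sigma_s={\rm sign}(s-1)$. Then $v-1=\int\sigma_s(\pi(A_s)-p_s)\,ds$. For every real $a$, it follows that $K\ge a(v-1)-\Lambda(a)$, where

$$\Lambda(a)\triangleq\int_{\{p_s>0\}}\ \max_{0\le r\le1}\bigl[a\sigma_s(r-p_s)-w(s)j(r\|p_s)\bigr]\,ds.$$

The domain of integration is bounded, and the unique maximizer is

$$r_s(a)=\min\{1,\ p_se^{a\sigma_s/w(s)}\}.$$

Therefore $\Lambda(0)=0$ and $\Lambda'(a)=\int\sigma_s(r_s(a)-p_s)\,ds$.

Put $z=e^a$. If $s>z>1$ or $s<z<1$, then (14) gives $|a|/w(s)\le|a|/w(z)=\kappa(z)$. For these $s$,

$$r_s(a)\le p_s\bigl(1+|z-1|/V\bigr).\tag{17}$$

*Case $v\ge1$.* For $a>0$, we split $\Lambda'(a)$ into three ranges.

- The range $1<s<z$ contributes at most its length, $z-1$.
- The range $s>z$ contributes at most $z-1$, by (13) and (17).
- On $s<1$ we have $p_s-r_s(a)\le p_sa/V$ by (14). This range contributes at most $a\le z-1$.

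Integrating, and then comparing power series, gives

$$\Lambda(a)\le3(e^a-1-a)\le\tfrac13(e^{3a}-1-3a).$$

The choice $a=\frac13\log v$ yields $K\ge\varphi(v)/3$.

*Case $v<1$.* For $a<0$, (13) gives

$$-\Lambda'(a)=\int_0^zr_s(a)\,ds+\int_z^1r_s(a)\,ds-\int_1^\infty r_s(a)\,ds.$$

We bound the three integrals in turn.

- Since $p_s$ is nondecreasing on $(0,1)$, we have $\int_0^zp_s\,ds\le zV$. By (17), the first integral is at most $z(V+1-z)$.
- The second is at most $1-z$.
- The third is at least $Vz^{1/V}$, by (13) and (14).

Bernoulli's inequality gives $V(z-z^{1/V})\le Vz(1-z^{1/V})\le z(1-z)$. Hence

$$-\Lambda'(a)\le(1-z)(1+2z).$$

Integrating from $a$ to $0$ gives $\Lambda(a)\le-a-z(1-z)$, so $K\ge v\log z+z(1-z)$. Take $z=(1+v)/2$. For $v=0$ this is (15). For $0<v<1$,

$$4K-\varphi(v)\ge v\Bigl[4\log\frac{1+v}2+1-v-\log v\Bigr].$$

The bracket vanishes at $v=1$ and has derivative $-(1-v)^2/(v(1+v))$. It is therefore nonnegative on $(0,1)$.

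*Proof of (16):* The integral equals $\int_0^\infty b(x)c(x)\,dx$, where

$$b(x)=\log(1+x)-\mathbb 1\{x<1\}\log(1-x),\qquad c(x)=\frac{(1+x/V)^{-3}}{\log(1+x/V)}.$$

For $y\le1$,

$$\int_0^yb(x)\,dx=\sum_{i\ge1}\frac{y^{2i}}{i(2i-1)}\le(2\log2)\,y^2.$$

The bound persists for $y>1$, because $b(x)\le x$ for $x>1$. Since $c$ decreases to zero, it is a nonnegative mixture of indicators of intervals $(0,y)$. Substituting $x=V(e^k-1)$ and using Frullani's integral, we obtain

$$\int_0^\infty bc\,dx\le4\log2\int_0^\infty x\,c(x)\,dx=4V^2\log2\int_0^\infty\frac{e^{-k}-e^{-2k}}k\,dk=4V^2(\log2)^2.$$

Pinsker's inequality gives $2V^2\le D$, and $2(\log2)^2<1$. ∎

**Lemma 4.** *The family (6) satisfies, for every $Y$ with $U-X-Y$,*

$$\mathsf g(\nu)\ge I(U;Y),\qquad\mathsf c_1(\nu)\le16\,I(X;U),\qquad\mathsf c_2(\nu)\le24\,I(X;U).\tag{18}$$

*Its loads are at most one if, for some $t\in(0,1/4)$,*

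$$I(X;U)\le t\quad\text{and}\quad\max_xD(P_{U|X=x}\|P_U)\le\frac1{12}\log\frac1{4t}.\tag{19}$$

*Proof:* The gain bound follows from (11) and (15) with $\pi=P_{X|Y=y}$.

By (12), $p_s\log(e^i/p_s)\le3\kappa p_s+e^{i-1}e^{-3\kappa}$. Multiply by $4w$, integrate using (13) and (16), and average over $u$. This gives $\mathsf c_i(\nu)\le4(3+e^{i-1})I(X;U)$, which implies both cost bounds.

For the loads, let $\lambda=\log\frac1{4t}$. Note that $x\in A_{u,s}$ exactly when $s$ lies strictly between $1$ and $\ell_u(x)$. The integral of $|\log s|$ over this interval is $\varphi(\ell_u(x))$, whose average over $u$ is $D(P_{U|X=x}\|P_U)$. Multiply the inequality $1+\lambda\le3\kappa+e^{\lambda-3\kappa}$ by $4w$, integrate over the interval, and average over $u$. With (16) and (19), this gives

$$(1+\lambda)\nu_x\le12\,D(P_{U|X=x}\|P_U)+4e^\lambda I(X;U)\le\lambda+1.\qquad∎$$

*Removal of Outliers:* Let $t=I(X;U)$. If $t=0$, take $F$ constant. If $t\ge1/20$, Lemma 2 suffices, since $6t+6/5\le30t$. Assume from now on that $0<t<1/20$, and set

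$$\gamma=\frac1{12}\log\frac1{4t}>\frac{\log5}{12}>t.$$

Choose $B\subseteq\mathcal X$ to minimize

$$\Psi(B)\triangleq\gamma P(B)+\min_{Q_U}\sum_{x\notin B}P_X(x)D(P_{U|X=x}\|Q_U).$$

Since $\Psi(\emptyset)=t<\gamma=\Psi(\mathcal X)$, we have $B\ne\mathcal X$. The inner minimum is attained at $Q_U=P_{U|X\notin B}$.

Let $J=\mathbb 1\{X\in B\}$, $p=P(B)$ and $t_i=I(X;U|J=i)$, with $t_1=0$ if $B$ is empty. Minimality of $B$ and the chain rule give, respectively,

$$(1-p)t_0+p\gamma\le t,\qquad(1-p)t_0+pt_1\le t.\tag{20}$$

In particular, $t_0\le t$. Also, every $x\notin B$ satisfies $D(P_{U|X=x}\|P_{U|X\notin B})\le\gamma$. Otherwise, adding $x$ to $B$ while keeping $Q_U$ fixed would lower $\Psi$. Thus (19) holds for the law of $(X,U)$ given $J=0$.

Apply Lemmas 1 and 4 to that law, and apply Lemma 2 to the law given $J=1$. Let $F$ output $J$ together with the value of the corresponding quantizer. The chain $U-X-Y$ still holds given $J$, so

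$$I(F(X);Y|F)\ge I(J;Y)+I(U;Y|J)\ge I(U;Y).$$

For the entropy,

$$\begin{aligned}
H(F(X)|F)&\le h_{\rm b}(p)+24(1-p)t_0+p\bigl(6t_1+\tfrac65\bigr)\\
&\le24t+p\log\frac ep-\bigl(18\gamma-\tfrac65\bigr)p\\
&\le24t+e^{6/5-18\gamma}\\
&=24t+8e^{6/5}t^{3/2}\ \le\ 30t.
\end{aligned}$$

The second line uses $h_{\rm b}(p)\le p\log(e/p)$ and the two inequalities in (20), with weights $18$ and $6$. The third uses (12). The last uses $8e^{6/5}/\sqrt{20}<6$. No step of the construction depends on $Y$. ∎

## Appendix B: Proof of Theorem 2

*Arbitrary Mechanisms:* Let $t=\min\{R,L\}$. The observer can run the encoder of [2] at any rate below $t$ and release its index as a string, which the transmitter forwards. Hence $\theta^*(R,L)\ge\Gamma(t)$.

For the converse, put $U_i=(M,X^{i-1})$, as in [2]. Then $U_i-X_i-Y_i$, and

$$I(M;Y^n)\le\sum_iI(U_i;Y_i),\qquad\sum_iI(U_i;X_i)=I(M;X^n)\le nt+o(n).$$

The last step holds because $I(M;X^n)$ is at most both $H(M)$ and $I(\hat X^n;X^n)$. Since $\Gamma$ is concave, nondecreasing and continuous, (3) gives $\theta^*(R,L)\le\Gamma(t)$.

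*The Factor 30:* Apply Theorem 1 to a maximizer in (1).

*The Factor 17:* We have $P(A)D(P_{Y|X\in A}\|P_Y)\le I(\mathbb 1_A(X);Y)$ and $h_{\rm b}(p)\le p\log(e/p)$. The first two bounds in (18) need no condition on the loads. They therefore give, for any finite $P_{XY}$, any $U-X-Y$ and any $\lambda\ge0$,

$$I(\mathbb 1_A(X);Y)\le\lambda h_{\rm b}(P(A))\ \text{ for all }A\quad\Longrightarrow\quad I(U;Y)\le16\lambda I(X;U).\tag{21}$$

By linear programming duality, there is $\lambda\ge0$ with

$$\Delta(t)=\lambda t+\max_f\bigl[I(f(X);Y)-\lambda H(f(X))\bigr],$$

and an optimal $F$ in (2) is supported on the maximizers $f$. Taking $f$ constant shows that $\lambda t\le\Delta(t)$.

Splitting one cell of a maximizer $f$ in two cannot increase the bracket. So the hypothesis of (21) holds conditionally on each cell. If $I(X;U)\le t$, then

$$I(U;Y)\le I(f(X);Y)+16\lambda I(X;U|f(X))\le I(f(X);Y)+16\lambda t.$$

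Averaging over the optimal $F$ gives $\Gamma(t)\le\Delta(t)+16\lambda t\le17\Delta(t)$. ∎

## Appendix C: Proof of the Converse in Proposition 1

Let $\rho=1-2q$. For $0\le m\le1$, define

$$G(m)\triangleq\log2-h_{\rm b}\Bigl(\frac{1-\sqrt m}2\Bigr)=\sum_{i\ge1}\frac{m^i}{2i(2i-1)},\qquad\psi(m)\triangleq\frac{G(m)}m.$$

Both functions are increasing and convex, and $I(X;Y)=G(\rho^2)$.

*Single-Letter Bound:* Let $U-Z-X-Y$. Put $\xi=\mathbb E[X|Z]$, $g=\mathbb E[\xi|U]$, $v=\mathbb E\xi^2$ and $m=\mathbb Eg^2$. Then $m\le v\le1$, and we may assume $m>0$. Convexity gives

$$I(U;Y)=\mathbb EG(\rho^2g^2)\le m\,I(X;Y),\qquad I(X;Z)=\mathbb EG(\xi^2)\ge G(v)\ge v\psi(m).\tag{22}$$

We use Bennett's bound [15, Lemma 2]: if $\xi\le1$ has mean zero and variance $v$, then $\mathbb Ee^{a\xi}\le(ve^a+e^{-av})/(1+v)$ for $a\ge0$. Applying it to $\pm\xi$ in the variational formula for $D(P_{Z|U=u}\|P_Z)$, and optimizing over $a$, yields

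$$I(U;Z)\ge\mathbb E\,\Phi(|g|),\qquad\Phi(x)\triangleq d\Bigl(\frac{v+x}{1+v}\Big\|\frac v{1+v}\Bigr).\tag{23}$$

Both $\Phi(x)$ and $G(x^2)$ vanish at zero together with their first derivatives. For $0\le x<1$,

$$\Phi''(x)=\frac1{(v+x)(1-x)}\ge\frac2{1+v}\cdot\frac1{1-x^2}=\frac2{1+v}\,\frac{d^2}{dx^2}G(x^2).$$

With Jensen's inequality, this gives $I(U;Z)\ge2G(m)/(1+v)$. The function $v+4m/(1+v)$ is nondecreasing for $v\ge m$, so

$$I(X;Z)+2I(U;Z)\ge\psi(m)\Bigl(v+\frac{4m}{1+v}\Bigr)\ge m\,\psi(m)\,\frac{5+m}{1+m}.$$

We have $\psi(4/5)=0.60813\ldots$ and $\psi'(4/5)=0.24860\ldots$. The tangent there gives $\psi(m)\ge0.409+0.248m$. Moreover,

$$(5+m)(0.409+0.248m)-1.95(1+m)=0.095-0.301m+0.248m^2>0,$$

since the discriminant is negative. Combining these bounds with (22),

$$I(U;Y)\le\frac{I(X;Y)}{1.95}\bigl[I(X;Z)+2I(U;Z)\bigr].\tag{24}$$

*Local Mechanisms:* The triples $(\hat X_i,X_i,Y_i)$ are independent. Hence $U_i=(M,\hat X^{i-1})$ satisfies $U_i-\hat X_i-X_i-Y_i$, and $Y^{i-1}$ is independent of $(M,Y_i)$ given $\hat X^{i-1}$. It follows that

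$$I(M;Y^n)\le\sum_iI(U_i;Y_i),\qquad\sum_iI(U_i;\hat X_i)\le H(M),\qquad\sum_iI(X_i;\hat X_i)=I(X^n;\hat X^n).$$

Summing (24) and using (3) gives $\theta^{\rm loc}(R,L)\le I(X;Y)(L+2R)/1.95$. This proves (9).

*The Constants:* A binary symmetric test channel gives $\Gamma(G(m))\ge G(\rho^2m)$, so $\liminf_{t\to0}\Gamma(t)/t\ge\rho^2$. By (9), a constant $C$ that is valid in either place in (8) must satisfy $C\ge0.65\rho^2/G(\rho^2)$. The right side tends to $1.3$ as $\rho\to0$. A smaller constant in (4) or (7) would carry over to (8), so the same bound applies there. ∎

*Proof of Remark 3:* Hoeffding's inequality [15, Theorem 1] states that $d(p+\delta\|p)\ge\delta^2(1-2p)^{-1}\log\frac{1-p}p$ for $0<p<1/2$ and $0\le\delta\le1-p$. With (23), it gives $I(U;Z)\ge m\log(1/v)$. By (22), $v\le2I(X;Z)$. For a memoryless mechanism, $I(X_i;\hat X_i)\le t+o(1)$ at every index. The same summation therefore gives $\theta^{\rm mem}(t,t)\le tI(X;Y)/\log\frac1{2t}$ for $t<1/2$. ∎

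## Appendix D: Proof of Proposition 3

*A Tail Estimate:* Let $J=\mathbb 1\{X>T\}$, $p=\Pr[J=1]$ and $\eta=h_{\rm b}(p)$. As $T\to\infty$, we have $\eta\sim pT^2/2$ and $p=o(\eta)$. If $W$ is standard and jointly Gaussian with $X$, with squared correlation $c$, then

$$c\,pT^2/2\le I(J;W)\le c\,\eta.\tag{25}$$

The left inequality follows from $I(J;W)\ge pD(P_{W|J=1}\|P_W)\ge p\,\mathbb E[W|J=1]^2/2$. The right one is the Gaussian strong data processing inequality $I(J;W)\le cI(J;X)$ for $J-X-W$ [16]. Thus $I(J;W)=c\eta+o(\eta)$, uniformly in $c$.

*The Mechanism:* Put $r=1-e^{-2R}$, $l=1-e^{-2L}$ and $\delta=(1-r)(1-l)/2$. For large $T$, let $U-Z-X-Y$ be a jointly Gaussian chain with

$$I(U;Z)=R-(1-rl+\delta)\eta,\qquad I(X;Z)=L-(1-l+\delta)\eta.$$

Let $(U',Z')=(U,Z)$ if $J=0$, and $(U',Z')=(*,*)$ if $J=1$. Then $U'-Z'-X-Y$.

*Constraints:* The squared correlations of $Z$ and $U$ with $X$ tend to $l$ and $rl$. By (25),

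$$\begin{aligned}
I(X;Z')&\le I(X;Z)+H(J|Z)=L-\delta\eta+o(\eta),\\
I(U';Z')&\le H(J)+I(U;Z|J)=I(U;Z)+H(J|U)=R-\delta\eta+o(\eta).
\end{aligned}$$

Both constraints hold for large $T$.

*Exponent:* Since ${\rm Var}(X|J=1)\le1$, we have $I(U;Y|J=1)\le I(X;Y|J=1)\le-\frac12\log(1-\rho^2)$. Consequently,

$$I(U';Y)=I(U,J;Y)-O(p)=I(U;Y)+I(J;U,Y)-I(J;U)+o(\eta).$$

Let $\omega=\rho^2/(1-\rho^2rl)$. The statistic $\mathbb E[X|U,Y]$ is sufficient for $X$, and its squared correlation with $X$ tends to $rl+\omega(1-rl)^2$. By (25),

$$I(J;U,Y)-I(J;U)=\omega(1-rl)^2\eta+o(\eta).$$

The term $I(U;Y)$ equals (10) evaluated at $(I(U;Z),I(X;Z))$. The partial derivatives of (10) at $(R,L)$ are $\omega l(1-r)$ and $\omega r(1-l)$. Hence

$$\begin{aligned}
\frac{I(U';Y)-\theta_{\rm G}(R,L)}{\omega\eta}&\to(1-rl)^2-l(1-r)(1-rl+\delta)-r(1-l)(1-l+\delta)\\
&=(1-r)(1-l)-\delta\,[\,l(1-r)+r(1-l)\,]\ \ge\ \delta>0.
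\end{aligned}$$

Fix $T$ so large that both constraints hold and $I(U';Y)>\theta_{\rm G}(R,L)$.

*Discretization:* Quantize $U'$ and $Y$ to finite alphabets, finely enough to keep the strict inequality. Next replace $Z'$ by a finite quantization $\hat X$, and draw the auxiliary variable from $P_{U'|\hat X}$. Neither constrained mutual information increases. As the quantization of $Z'$ is refined, the joint law of the auxiliary variable and $Y$ converges to that of $(U',Y)$, by martingale convergence. The strict inequality therefore survives for some finite $\hat X$. Applying the theorem of [2] to the finite pair $(\hat X,Y)$ completes the proof. ∎

## References

[1] A. Gilani, S. Belhadj Amor, S. Salehkalaibar, and V. Y. F. Tan, "Distributed hypothesis testing with privacy constraints," arXiv:1806.02015, 2018. Journal version: *Entropy*, vol. 21, no. 5, 478, 2019.

[2] R. Ahlswede and I. Csiszár, "Hypothesis testing with communication constraints," *IEEE Trans. Inf. Theory*, vol. 32, no. 4, 1986.

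[3] L. Zhou and D. Cao, "Privacy-utility tradeoff for hypothesis testing over a noisy channel," arXiv:2006.02869.

[4] S. Sreekumar, A. Cohen, and D. Gündüz, "Privacy-aware distributed hypothesis testing," arXiv:1807.02764.

[5] J. Liao, L. Sankar, V. Y. F. Tan, and F. P. Calmon, "Hypothesis testing in the high privacy limit," arXiv:1607.00533.

[6] N. Tishby, F. C. Pereira, and W. Bialek, "The information bottleneck method," in *Proc. Allerton Conf.*, 1999.

[7] D. Strouse and D. J. Schwab, "The deterministic information bottleneck," arXiv:1604.00268.

[8] A. Bhatt, B. Nazer, O. Ordentlich, and Y. Polyanskiy, "Information-distilling quantizers," arXiv:1812.03031.

[9] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, "The communication complexity of correlation," *IEEE Trans. Inf. Theory*, vol. 56, no. 1, 2010.

[10] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, no. 11, 2018.

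[11] C. T. Li, "Discrete layered entropy, conditional compression and a tighter strong functional representation lemma," arXiv:2501.13736.

[12] D. Goc and G. Flamich, "On channel simulation with causal rejection samplers," in *Proc. IEEE ISIT*, 2024.

[13] F. Barthe and C. Roberto, "Sobolev inequalities for probability measures on the real line," *Studia Math.*, vol. 159, 2003.

[14] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, no. 2, 1979.

[15] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[16] E. Erkip and T. M. Cover, "The efficiency of investment information," *IEEE Trans. Inf. Theory*, vol. 44, no. 3, 1998.
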